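\documentclass{article}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\List}{\mathcal{L}}
\newcommand{\OF}{\mathcal{O}_{\mathcal{F}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Screen}{\mathsf{Screen}}
\newcommand{\Retest}{\mathsf{Retest}}
\newcommand{\Certify}{\mathsf{Certify}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Do Outliers Slow Down Collaboration?}
\author{Claude}
\date{Autonomous unpublished manuscript}
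\maketitle

\begin{abstract}
We study Robust Collaborative Learning when data from $n$ users, up to $k \ge 1$ of them adversarial, must be collected in $r$ rounds. With no limit on rounds, Qiao (2018) achieved a sample overhead of $O(k + \ln n)$, to which the adversaries and the users contribute additively. We prove that with few rounds their contributions multiply. The optimal overhead is $\Theta(k + r(kn)^{1/r})$ whenever $2 \le r \le c\ln n$ and the VC-dimension is at least $n\ln^2 n$. We also prove that limiting the rounds creates a tradeoff between samples and computation. For constant $r$, the best overhead attainable with polynomially many calls to a consistency oracle is $\widetilde\Theta(k^{1-1/r}n^{1/r})$.
\end{abstract}

\section{Introduction}

Suppose that a company trains a personalized classifier for each of $n$ phones, and that a phone uploads data only once a night. Each morning the company inspects what it has received and decides whom to ask for more. It would like to collect little data and to finish within a few nights. Up to $k$ of the phones belong to an attacker, who may upload anything.

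If the number of nights does not matter, this is the \emph{Robust Collaborative Learning} problem of Qiao~\cite{Qiao18}. He showed that all truthful users can be served with $O(k + \ln n)$ times as many samples as a single user needs; this ratio is called the \emph{overhead}. The term $\ln n$ is present even without adversaries~\cite{BHPQ17}. Thus each adversary costs about one extra learning task, and the adversaries do not otherwise interfere with the collaboration.

This guarantee rests on the order of events. Qiao's algorithm first fixes a candidate classifier, which the adversaries may have influenced, and then validates it on fresh samples. It repeats these two steps up to logarithmically many times. A learner in a hurry would prefer to collect training and validation data together. But an adversary who reads the validation data can then arrange for a bad classifier to pass. This leads to our question: \emph{does the cost of outliers remain additive when there are only a few rounds?}

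\subsection{Model and Preliminaries}

We use the model of~\cite{Qiao18} and write $k = \lfloor \eta n\rfloor < n$ for its bound on the number of adversaries. A class $\F$ of binary functions on $\X$ has VC-dimension at most $d$ and contains an unknown target $f^*$. User $i \in [n]$ has an unknown distribution $\D_i$, and $\err_i(f) = \Pr_{x\sim\D_i}[f(x)\ne f^*(x)]$. A \emph{truthful} user answers each request with an independent example $(x,f^*(x))$, where $x\sim \D_i$. A fixed unknown set of at most $k$ users is \emph{adversarial}. They answer arbitrarily and, as in~\cite[footnote~2]{Qiao18}, they may collude and read the examples already drawn.

The \emph{consistency oracle} $\OF$ is a fixed map that sends a finite set of labeled examples to a member of $\F$ consistent with it, or to $\bot$ if there is none.

\begin{definition}[Rounds]
In one \emph{round}, the algorithm chooses a number of examples for each user, and each user then sends one batch of that size. The adversaries may send their batches last, after reading the truthful ones.
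\end{definition}

Such adversaries are called \emph{rushing} in distributed computing. For comparison, we also consider \emph{non-rushing} adversaries, who can read only the batches of earlier rounds. Adversaries are rushing unless stated otherwise.

\begin{definition}[Sample complexity and overhead]
An algorithm \emph{$(\eps,\delta,k)$-learns} if it outputs $f_1,\ldots,f_n:\X\to\{0,1\}$ such that, with probability at least $1-\delta$, every truthful user $i$ has $\err_i(f_i)<\eps$. Let $m^{(r)}_{n,d}(\eps,\delta,k)$ be the least worst-case expected number of samples among such algorithms with at most $r$ rounds. The \emph{overhead} of an algorithm is its worst-case expected number of samples at $\eps=\delta=0.1$, divided by the corresponding sample complexity $\Theta(d)$ of a single truthful user.
\end{definition}

We use two known results.

\begin{fact}[\cite{BEHW89}]\label{fact:vc}
Let $\eps,\delta\le 1/2$. Given $\Theta((d\ln(1/\eps)+\ln(1/\delta))/\eps)$ independent examples labeled by $f^*$, with probability $1-\delta$ every $f\in\F$ consistent with them has error below $\eps$.
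\end{fact}

\begin{fact}[{\cite[Theorem~4.1]{Qiao18}}]\label{fact:qiao}
Every $(0.1,0.1,k)$-learning algorithm needs $\Omega((k+1)d)$ samples in expectation, with any number of rounds, even if the adversaries ignore the truthful examples.
\end{fact}

The case $k=0$ of Fact~\ref{fact:qiao} is the classical PAC lower bound. For general $k$, give $k+1$ users the uniform distribution on a shattered set and independent random labelings. Any one of them could be truthful, so each must be learned separately.

\subsection{Our Results}

\paragraph{With few rounds, outliers multiply the number of users.}
Our main result, Theorem~\ref{thm:lower}, is that every $r$-round algorithm has overhead
\[
\Omega\left(k + r\,((k+1)n)^{1/r}\right).
\]
Theorem~\ref{thm:upper} gives a matching algorithm. Against non-rushing adversaries the answer is $\Theta(k+rn^{1/r})$, so by answering last, $k$ outliers make $n$ users as costly as $kn$ users. For example, two rounds and $\sqrt n$ outliers require overhead $\Theta(n^{3/4})$, although the round limit alone or the outliers alone cost only $\Theta(\sqrt n)$. More generally, if $k=n^a$ for a constant $a\in(0,1)$, then Qiao's overhead $O(k)$ is attainable in $\lceil 1/a\rceil+1$ rounds and no fewer.

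\paragraph{With few rounds, exhaustive search saves samples.}
Qiao conjectured a tradeoff between the overhead and the number of calls to $\OF$. Theorem~\ref{thm:oracle} proves such a tradeoff under a round limit: with $Q$ calls, the overhead is $\Omega(r^{-2}(k/\ln Q)^{1-1/r}n^{1/r})$. With $\sqrt n$ outliers, three rounds suffice for overhead $O(\sqrt n)$, while no constant number of rounds suffices if $Q$ is polynomial in $n$.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
 & & \multicolumn{2}{c}{Exponent of $n$ at $k=\sqrt n$}\\
Setting & Optimal overhead & $r=2$ & $r=3$\\
\midrule
Non-rushing adversaries & $\Theta(k+rn^{1/r})$ & $1/2$ & $1/2$\\
Rushing adversaries & $\Theta(k+r(kn)^{1/r})$ & $3/4$ & $1/2$\\
Either kind, $\mathrm{poly}(n)$ oracle calls & $\widetilde\Theta(k^{1-1/r}n^{1/r})$ & $3/4$ & $2/3$\\
\bottomrule
\end{tabular}
\caption{Results for $1\le k<n$ and $2\le r\le c\ln n$, where $c>0$ is an absolute constant. The lower bounds hold for $d\ge n$. The upper bounds hold for $d\ge n\ln^2 n$, and lose at most a factor $\ln^2 n$ for $d\ge n$. The notation $\widetilde\Theta$ hides powers of $\ln n$.}
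\label{tab:results}
\end{table}

\section{Related Work}

Collaborative PAC learning is due to Blum, Haghtalab, Procaccia and Qiao~\cite{BHPQ17}, and was refined in~\cite{CZZ18,NZ18}. Adversarial users were introduced in~\cite{Qiao18}, and users with different labeling functions in~\cite{DQ24}. These works place no limit on the number of rounds.

Closest to our work is that of Haghtalab, Montasser and Qiao~\cite{HMQ25}, who study $r$-round learning of one shared classifier when all users are truthful. They prove an overhead upper bound of $O(n^{2/r}\log n)$ and a lower bound of $\Omega(n^{1/r}/(r\log^2 n))$, for large $d$. To our knowledge, their bound and Fact~\ref{fact:qiao} are the best previous lower bounds relevant to our question, and neither shows an interaction between $k$ and $r$. The case $k=0$ of Theorem~\ref{thm:lower} also applies to a shared classifier, and raises their lower bound to $\Omega(rn^{1/r})$.

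Both of our lower bounds borrow from~\cite{HMQ25} the idea of hiding a difficult user below a hierarchy of easier ones. Similar hierarchies appear in lower bounds for batched bandits~\cite{AAAK17}. What we add in Section~\ref{sec:lower} is an attack that makes the difficult user look easy, and a hierarchy whose levels each have dimension $d$ while the whole class has VC-dimension $O(d)$. Both use random polynomials as in Shamir's secret sharing~\cite{Shamir79}. Hiding a planted function from an oracle algorithm, as in Section~\ref{sec:oracle}, is a standard technique; see~\cite{DP26} for a recent use.

Adversaries who read the clean data also appear in multi-source learning~\cite{KFAL20} and in learning with monotone corruptions~\cite{LPS26}. In those models the clean data comes from one distribution and the learner does not choose where to sample. Our subroutine $\Certify$ takes a vote over disjoint parts of the data, a familiar defense against poisoning~\cite{LF21}.

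\section{A Learning Algorithm with Few Rounds}\label{sec:upper}

We begin with the algorithm, since it shows where the extra factor of $k$ enters. In this section $1\le k<n$, $2\le r\le\log_2 n$ and $\eps,\delta\le 0.1$. Let $\alpha=\eps/32$, $\delta'=\delta/(3n^3)$ and $\ell=\lceil\log_2 n\rceil$. For a large constant $C$ and an integer $u\ge1$, define the training and test sizes
\[
m(u)=\left\lceil\frac{C}{\eps}\left(\frac{d\ln(1/\eps)}{u}+\ln\frac n\delta\right)\right\rceil,
\qquad
\tau=\left\lceil\frac{C}{\eps}\left(k\ln^2 n+\ln\frac n\delta\right)\right\rceil .
\]
A classifier \emph{passes} a test set if its empirical error there is at most $2\alpha$. The symbol $\bot$ never passes.

\subsection{Algorithm}

Algorithm~\ref{alg:main} shrinks a set of active users by two methods. Subroutine $\Certify$ hands out classifiers at once, but leaves $O(ku)$ users active. Subroutine $\Screen$ draws the same number of samples and leaves only $O(u+k)$ users active. Its decisions are provisional, however, and are checked in the next round. A user who fails this check needs at least one further round. We therefore screen until two rounds remain, and then certify once.

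\begin{algorithm}[H]
\caption{Robust Collaborative Learning in $r$ rounds}\label{alg:main}
$b\gets(kn)^{1/r}$; $\theta\gets\max\{k,b^2/k\}$; $q\gets\min\{t\ge0: n/b^t\le\theta\}$\;
$G_1\gets[n]$; $Y_0\gets\emptyset$; $\List_0\gets\emptyset$\;
\For{round $t=1,\ldots,q$}{
 $(U_t,\List_t)\gets\Screen(G_t,u_t)$, where $u_t=\lceil n/b^t\rceil$\;
 $Y_t\gets G_t\setminus U_t$; $G_{t+1}\gets U_t\cup\Retest(Y_{t-1},\List_{t-1})$\;
}
Round $q+1$: $G_{q+2}\gets\Certify(G_{q+1},\lceil b/k\rceil)\cup\Retest(Y_q,\List_q)$\;
Round $q+2$: draw a set $S_i$ of $m(1)$ examples from each $i\in G_{q+2}$, and set $f_i\gets\OF(S_i)$\;
\end{algorithm}

Here $\Retest(Y,\List)$ draws $\tau$ fresh examples from each $i\in Y$. It sets $f_i$ to any member of the list $\List$ whose empirical error on them is at most $8\alpha$, and returns the users for whom there is no such member. Since $n/b^{r-2}=b^2/k$, we have $q+2\le r$.

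\begin{algorithm}[H]
\caption{$\Screen(G,u)$}
Draw a training set $S_i$ of size $m(u)$ and a test set $T_i$ of size $\tau$ from each $i\in G$\;
$s\gets\lceil\sqrt u\rceil+4k$. Call $R\subseteq G$ \emph{small} if $|R|\le 10ks$\;
For each small $R$, let $h_R\gets\OF(\bigcup_{i\in G\setminus R}S_i)$. Say that $R$ \emph{serves} $i$ if $h_R$ passes $T_i$\;
Call a pair $(A,W)$ of subsets of $G$ an \emph{obstruction} if $|A|\le k$, $|W|\ge s$, and every small $R\supseteq A$ serves at most half of $W$\;
Choose a maximal family of obstructions $(A_j,W_j)$ with disjoint sets $W_j$\;
$U\gets\bigcup_j W_j$; $\List\gets\emptyset$\;
\For{$A\subseteq G$ with $|A|\le k$}{
 $W\gets G\setminus U$\;
 \While{$|W|\ge s$}{
  Choose a small $R\supseteq A$ that serves more than half of $W$ (one exists by maximality)\;
  Add $h_R$ to $\List$, and remove the users served by $R$ from $W$\;
 }
}
\Return $(U,\List)$\;
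\end{algorithm}

\begin{algorithm}[H]
\caption{$\Certify(G,u)$}
Draw a training set $S_i$ of size $m(u)$ and a test set $T_i$ of size $\tau$ from each $i\in G$\;
Choose uniformly random disjoint committees $C_1,\ldots,C_{5k}\subseteq G$, each of size $\mu=\lfloor |G|/(5k)\rfloor$\;
\For{$i\in G$}{
 $h_{j,i}\gets\OF(\bigcup_{l\in C_j\cup\{i\}}S_l)$ for each $j\in[5k]$\;
 \lIf{at least $3k$ of the $h_{j,i}$ pass $T_i$}{$f_i\gets$ the majority vote of $3k$ that pass}
}
\Return the users of $G$ who received no classifier\;
\end{algorithm}

\subsection{Analysis of Subroutines}

The input of each subroutine is fixed before its samples are drawn, and we condition on it. Let $\xi=e^{-\alpha\tau/3}$. For large $C$,
\begin{equation}\label{eq:xi}
\xi\le\delta'(n+1)^{-12k\ell}.
\end{equation}
Fix a classifier $h$, a truthful user $i$ and a number $a\ge\alpha$. We say that $\tau$ examples of user $i$ are \emph{misleading for $h$ at scale $a$} if $\err_i(h)\le a$ and the empirical error exceeds $2a$, or if $\err_i(h)>4a$ and the empirical error is at most $2a$. By the Chernoff bound, fresh examples are misleading with probability at most $\xi$. The scale is $\alpha$ unless stated otherwise.

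The first lemma uses the coupling in the proof of~\cite[Lemma~3.1]{Qiao18}.

\begin{lemma}\label{lem:few}
Suppose that each user in $G$ supplies a set $S_i$ of $m(u)$ examples. With probability $1-\delta'$, for every $f\in\F$ there are fewer than $u$ truthful users $i\in G$ such that $f$ is consistent with $S_i$ and $\err_i(f)>\alpha$.
\end{lemma}

\begin{proof}
Fix a set $I$ of $u$ truthful users. Call $I$ bad if some $f\in\F$ has both properties for all $i\in I$. Extend each $S_i$ to an infinite sequence of independent examples. Draw $\lfloor u\,m(u)/2\rfloor$ uniform indices from $I$, and for each one take the next example of that user. The result is an i.i.d.\ sample from the uniform mixture of the $\D_i$ with $i\in I$.

With probability at least $1-ue^{-m(u)/6}\ge1/2$, independently of the examples, no index is drawn more than $m(u)$ times. If this happens and $I$ is bad, then some $f\in\F$ with error above $\alpha$ on the mixture is consistent with the sample. By Fact~\ref{fact:vc}, that has probability at most $\delta'n^{-u}/2$. So $I$ is bad with probability at most $\delta'n^{-u}$, and a union bound over $I$ finishes the proof.
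\end{proof}

The idea behind $\Screen$ is that the learner can afford to distrust many suspected coalitions at once. Hence there cannot be many large disjoint groups of users that each depend on some coalition.

\begin{lemma}\label{lem:screen}
Run $(U,\List)\gets\Screen(G,u)$, and run $\Retest(G\setminus U,\List)$ in the next round. With probability $1-3\delta'$, we have $|U|=O(u+k)$, the retest returns $O(\sqrt u+k)$ users, and every classifier it assigns to a truthful user has error below $\eps$.
\end{lemma}

\begin{proof}
Let $A^*$ be the set of adversaries in $G$, and call a small set $R$ \emph{clean} if $R\supseteq A^*$. For clean $R$, we have $h_R\ne\bot$, and $h_R$ depends only on truthful training sets. Put $\nu=\lceil s/\ell\rceil$. By~\eqref{eq:xi}, the probability that $\nu$ truthful test sets are misleading for $h_R$, for some clean $R$, is at most
\[
(n+1)^{10ks}(n\xi)^\nu\le\left((n+1)^{10k\ell+1}\xi\right)^\nu\le\delta'.
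\]
Assume that this does not happen, so each clean $R$ has fewer than $s/\ell$ misleading test sets. Assume also the conclusion of Lemma~\ref{lem:few}. Then a clean $R$ serves all but at most $|R|+u+s$ users of $G$.

Take any $J\le9s$ of the chosen obstructions, and let $\omega\ge Js$ be the total size of their sets $W_j$. Let $R$ be the union of $A^*$ and their sets $A_j$. Then $|R|\le(J+1)k\le10ks$, so $R$ is clean. It serves at most half of each of these $W_j$. Since $Jk\le Js/4\le\omega/4$, we get
\[
\omega/2\le (J+1)k+u+s\le\omega/4+k+u+s .
\]
Thus $\omega\le4(u+k+s)\le8s^2$, and so $J\le8s$. In particular the family has fewer than $9s$ members. The bound therefore applies to the whole family and gives $|U|\le4(u+k+s)=O(u+k)$.

For each $A$, the while-loop runs at most $\ell$ times. For $A=A^*$ it uses only clean sets. It leaves fewer than $s$ users unserved, and fewer than $s$ truthful users have a misleading test set for one of its classifiers. So all but at most $2s$ truthful users $i\in G\setminus U$ have some $h\in\List$ with $\err_i(h)\le4\alpha$.

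The list has at most $\ell(n+1)^k$ members and is fixed before the retest. By~\eqref{eq:xi}, with probability $1-\delta'$ no truthful retest sample is misleading at scale $4\alpha$ for any member. In that case the retest returns at most $2s+k$ users, and each classifier it assigns to a truthful user has error at most $16\alpha<\eps$.
\end{proof}

\begin{lemma}\label{lem:certify}
With probability $1-\delta'$, every classifier that $\Certify(G,u)$ assigns to a truthful user has error below $\eps$. The expected number of users it returns is at most $27ku$.
\end{lemma}

\begin{proof}
Call a committee clean if all its members are truthful. At most $k$ committees are not clean. With probability $1-5kn\xi\ge1-\delta'$, there is no truthful $i$ and clean $C_j$ such that $T_i$ is misleading for $h_{j,i}$. Assume this. If the vote for a truthful user errs at a point, then at least $3k/2-k=k/2$ voters from clean committees err there. Each such voter has error at most $4\alpha$. So the vote has error at most $3k\cdot4\alpha/(k/2)=24\alpha<\eps$.

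If a truthful user $i$ is returned, then at least $2k+1$ of the $h_{j,i}$ fail. Hence at least $k$ clean committees $C_j$ satisfy $i\notin C_j$ and $\err_i(h_{j,i})>\alpha$. We count such pairs $(j,i)$.

Fix truthful training sets that satisfy Lemma~\ref{lem:few}. The classifier trained on a set of $\mu+1$ truthful users has error above $\alpha$ for fewer than $u$ of them. Since $C_j$ is a uniform $\mu$-subset of $G$, the expected number of pairs with a given $j$ is at most
\[
u\binom{|G|}{\mu+1}\Big/\binom{|G|}{\mu}\le\frac{u|G|}{\mu+1}\le5ku .
\]
Summing over $j$ and dividing by $k$ gives $25ku$. The adversaries add at most $k$ to the expectation, and the two excluded events add at most $2\delta'n\le1$.
\end{proof}

\subsection{Correctness and Sample Complexity}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:main} $(\eps,\delta,k)$-learns in at most $r$ rounds, and its expected number of samples is
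\[
O\left(\frac{d\ln(1/\eps)}{\eps}\left(k+r(kn)^{1/r}\right)+\frac{n\left(k\ln^2n+\ln(1/\delta)\right)}{\eps}\right).
\]
\end{theorem}

For $d\ge n\ln^2n$, this is an overhead of $O(k+r(kn)^{1/r})$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:screen} to each screening, Lemma~\ref{lem:certify} to round $q+1$, and Lemma~\ref{lem:few} with $u=1$ to round $q+2$. The total failure probability is at most $3r\delta'\le\delta/n^2$, which proves correctness. No run draws more than $rn(m(1)+2\tau)$ samples, so failed runs add only $O(m(1)+\tau)$ to the expectation. We ignore them from now on.

Note that $\theta\ge b\ge2$. For $1\le t\le q$ we have $n/b^{t-1}>\theta$, and so $u_t\le2n/b^t$. Lemma~\ref{lem:screen} and the inequality $\sqrt{n/b^{t-2}}\le n/b^{t-1}+b$ give
\[
|G_t|=O\left(n/b^{t-1}+\theta\right)\qquad\text{for }1\le t\le q+1.
\]
For $t\le q$, this implies $|G_t|=O(n/b^{t-1})$ and $|G_t|/u_t=O(b)$. For the next round it implies $|G_{q+1}|/\lceil b/k\rceil=O(\theta/\lceil b/k\rceil)=O(k+b)$. For the last round, Lemmas~\ref{lem:screen} and~\ref{lem:certify} give $\E|G_{q+2}|=O(k\lceil b/k\rceil+\sqrt\theta)=O(k+b)$.

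So the terms involving $d$ sum to $O((k+rb)\,d\ln(1/\eps)/\eps)$. The other terms are $O(\tau)$ per active user per round, and $\sum_t|G_t|=O(n)$.
\end{proof}

Two simpler algorithms give the other upper bounds in Table~\ref{tab:results}.

\begin{proposition}\label{prop:variants}
Let $d\ge n\ln^2n$.
\begin{enumerate}
\item[(a)] Against non-rushing adversaries, $r$ rounds suffice for overhead $O(k+rn^{1/r})$.
\item[(b)] Against rushing adversaries, $r$ rounds and $O(rkn)$ calls to $\OF$ suffice for overhead $O(rk^{1-1/r}n^{1/r})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both algorithms end with a round in which the remaining users are learned separately. Failed runs are handled as above.

(a) Let $u_t=\lceil n^{1-t/r}\rceil$. In round $t<r$, as long as $u_{t-1}>k$, draw training and test sets of sizes $m(u_t)$ and $\tau$ from the active users. Using only the training sets, find $h\in\F$ consistent with all but at most $k$ of them. Assign $h$ to each user whose test set it passes. Now $h$ is independent of the truthful test sets, so with probability $1-\delta'$ none of them is misleading. By Lemma~\ref{lem:few}, at most $u_t+2k$ users stay active. Each such round therefore has at most $3u_{t-1}\le6n^{1/r}u_t$ active users, and $O(k+n^{1/r})$ users reach the last round. The terms not involving $d$ total $O(n\tau)=O(kd)$.

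(b) Let $u_t=\lceil(n/k)^{1-t/r}\rceil$, and set $G_{t+1}\gets\Certify(G_t,u_t)$ in each round $t<r$. By Lemma~\ref{lem:certify}, $\E|G_t|/u_t\le27ku_{t-1}/u_t\le54k(n/k)^{1/r}$ for all $t\le r$. The terms not involving $d$ total $O(rn\tau)=O(rkd)$.
\end{proof}

\section{Overhead Lower Bound}\label{sec:lower}

Algorithm~\ref{alg:main} loses a factor of $k$ in its second-to-last round. We now show that no algorithm can avoid this loss, even if it knows $\F$ and has unlimited computation.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that for all $0\le k<n\le d$, $2\le r\le c\ln n$ and $\eps,\delta\le0.1$,
\[
m^{(r)}_{n,d}(\eps,\delta,k)\ \ge\ c\cdot\frac d\eps\left(k+r\,((k+1)n)^{1/r}\right).
\]
\end{theorem}

This matches Theorem~\ref{thm:upper}. The case $k=0$, combined with Fact~\ref{fact:qiao}, also matches Proposition~\ref{prop:variants}(a).

The proof divides the users into blocks of size $k+1$. Each of $w$ special blocks is governed by a polynomial with about $d/w$ coefficients, except for one, whose polynomial has $2d$ coefficients. That block has a single truthful member. If he has sent at most $d/w$ examples, the other members can fit a low-degree polynomial through them, and the block looks like all the others. To prevent this in round $r-1$, the learner must draw $d/w$ examples from each \emph{user} of the special blocks, where $d/w$ from each \emph{block} would otherwise have sufficed. The rest of the construction hides the special blocks, so that earlier rounds are spent searching for them.

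\subsection{Three Simplifications}\label{sec:simplify}

Call a point on which all of $\F$ vanishes a \emph{dummy point}, and a truthful user supported on it a \emph{dummy user}.

First, it suffices to treat $\eps=\delta=0.1$. Given a learner for smaller $\eps$, answer each of its requests with a dummy point with probability $1-10\eps$, and forward the request otherwise. This yields a learner with accuracy $0.1$, the same number of rounds, and $10\eps$ times the expected number of samples.

Second, it suffices to construct a class of VC-dimension at most $C_0d$ for an absolute constant $C_0$. We can then apply the construction with $d'=\lfloor d/C_0\rfloor$, $n'=\lfloor n/C_0\rfloor$ and $k'=\min\{k,n'-1\}$, and add dummy users. This changes only the constants. Bounded $n$ is covered by Fact~\ref{fact:qiao}.

Third, suppose that an algorithm draws at most $M/20$ samples in expectation. Stop it, with arbitrary outputs, before any round that would take its total above $M$. The new algorithm never draws more than $M$ samples, and fails with probability at most $0.15$.

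We will also use the following consequence of Markov's inequality:
\begin{equation}\label{eq:reverse}
\text{if } 0\le X\le1 \text{ and } \E X\ge0.49, \text{ then } \Pr[X\ge0.1]\ge0.43 .
\end{equation}

\subsection{The Hard Instance}

\paragraph{Parameters.}
Let $K=k+1$, $B=10^{-6}r(Kn)^{1/r}$ and $\gamma=16B/r$. We may assume $r\le(\ln n)/14$, which gives $B\ge r$. We may also assume $B\ge K$, since otherwise Fact~\ref{fact:qiao} proves the theorem. Fix an $r$-round algorithm that never draws more than $Bd$ samples. We will show that it fails with probability greater than $0.15$.

Let $N$ be the largest power of two with $NK\le n$. Let $w$ be the smallest power of two with $wK\ge20B$. Then $NK>n/2$, $400w\le1000r\gamma/K$ and $K\le r\gamma/16$. Hence
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac{400e^2w}{N}\left(\gamma^{r-2}+\frac{\gamma^{r-1}}K\right)
\le\frac{400e^2w}{N}\cdot\frac{r\gamma^{r-1}}{K}
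\le\frac{2000e^2r^2\gamma^r}{Kn}\le0.05 .
\end{equation}
In particular $w\le N$. Write $N=2^Lw$ and $D=\lceil d/w\rceil$. Let $\FF$ be a prime field with $|\FF|\ge100(Bd)^2$.

\paragraph{The class.}
The points are triples $(v,x,z)\in[N]\times\FF\times\FF^{L+1}$, where $z=(z_0,\ldots,z_L)$. A member of $\F$ is given by polynomials $P_0,\ldots,P_L$ of degree less than $d$ and polynomials $g_1,\ldots,g_N$. We require $\deg g_v<e_v$ for some nonnegative integers with $\sum_ve_v\le4d$, where $e_v=0$ means $g_v=0$. Put
\[
\phi_v(x)=\big(P_0(x),\ldots,P_{L-1}(x),\;P_L(x)+g_v(x)\big).
\]
The function labels $(v,x,z)$ with $1$ if and only if $z-\phi_v(x)$ is nonzero and its first nonzero entry equals $1$.

\paragraph{The users.}
Form $N$ blocks of $K$ users each. Any remaining users are dummies. Draw a chain $[N]=V_0\supset V_1\supset\cdots\supset V_L$ in which each set is a uniformly random half of the previous one, so that $|V_L|=w$. The \emph{depth} of block $v$ is the largest $j$ with $v\in V_j$. Choose a uniformly random block $v^*\in V_L$ and a uniformly random user $i^*$ in it.

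The target is given by independent uniformly random polynomials. Each $P_j$ has degree less than $d$, the polynomial $g_{v^*}$ has degree less than $2d$, and each other $g_v$ with $v\in V_L$ has degree less than $D$. For $v\notin V_L$ we set $g_v=0$. Since $wD\le d+w\le2d$, the target belongs to $\F$.

A user in a block $v$ of depth $j$ generates an example as follows. He draws $x\in\FF$ and $y\in\{0,1\}$ uniformly, and sets
\begin{equation}\label{eq:example}
z=\phi_v(x)+(\underbrace{0,\ldots,0}_{j},\;2y-1,\;\zeta_{j+1},\ldots,\zeta_L)
\end{equation}
with independent uniform $\zeta_l\in\FF$. The target labels $(v,x,z)$ with $y$.

\paragraph{The attack.}
The adversaries are the $k$ users of block $v^*$ other than $i^*$. They answer truthfully in rounds $1,\ldots,r-2$. In round $r-1$ they first read the batch of $i^*$. Let $Z$ be the set of $x$-values in that batch and in all examples sent by block $v^*$ in earlier rounds.

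If $|Z|\le D$, they choose $\tilde g$ uniformly among the polynomials of degree less than $D$ that agree with $g_{v^*}$ on $Z$. Otherwise they set $\tilde g=0$. In rounds $r-1$ and $r$ they generate examples by~\eqref{eq:example} with $\tilde g$ in place of $g_{v^*}$, and report the label $y$.

\subsection{Analysis of the Instance}

Although the class has $L+1$ independent polynomials with $d$ coefficients each, a positive point that constrains one of them constrains all the earlier ones too. This keeps the VC-dimension small.

\begin{lemma}\label{lem:vc}
The class $\F$ has VC-dimension $O(d)$.
\end{lemma}

\begin{proof}
Write $z'=(z_0,\ldots,z_{L-1})$ and $P=(P_0,\ldots,P_{L-1})$. Every member of $\F$ has the form $\psi_1\vee(\psi_2\wedge\psi_3)$, where:
\begin{itemize}
\item $\psi_1$ indicates that $z'-P(x)$ has a first nonzero entry and that this entry is $1$;
\item $\psi_2$ indicates that $z'=P(x)$;
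\item $\psi_3$ indicates that $z_L-1=P_L(x)+g_v(x)$.
\end{itemize}
We show that each of these three families labels $m\ge d$ points in at most $(em/d)^{O(d)}$ ways. The same bound then holds for $\F$, so a shattered set has size $O(d)$.

For $\psi_3$ there are at most $\binom{N+4d}{N}\le2^{5d}$ choices of $(e_v)$. Given this choice, each point is an affine equation in at most $5d$ unknown coefficients. The satisfied equations are exactly those implied by a basis of at most $5d$ of them. This gives at most $2^{5d}\binom m{\le5d}$ labelings.

For $\psi_2$, choose positive points with distinct $x$-values, as many as possible up to $d$. If we obtain $d$ points, they determine $P$. Otherwise the positive points are those that share $(x,z')$ with a chosen one. This gives at most $\binom m{\le d}$ labelings.

For $\psi_1$, by Sauer's lemma it suffices to show that a shattered set $S$ of pairs $(x,z')$ has size $O(d)$. The \emph{level} of a positive point is the index of the first nonzero entry of $z'-P(x)$.

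We first show that at most six points of $S$ share an $x$-value. Suppose that $a$ points do, and consider a labeling in which one of them is positive. Among these $a$ points, let $z^\circ$ be a positive one of the highest level, say $j$. For each other one, $z'$, let $\iota(z')$ be the first index at which it differs from $z^\circ$.
\begin{itemize}
\item If $\iota(z')<j$, then $z'$ is positive exactly when $z'-z^\circ$ equals $1$ at that index.
\item If $\iota(z')=j$, then $z'$ is negative, because $j$ is the highest level.
\item If $\iota(z')>j$, then $z'$ is positive.
\end{itemize}
So the $a$ labels are determined by $z^\circ$ and by the position of $j$ relative to $a-1$ given numbers. Hence $2^a\le1+a(2a-1)$, which forces $a\le6$.

Now consider any labeling of $S$. If it has at most $6d$ positive points, describe it by listing them. Otherwise let $j$ be the largest index such that more than $6d$ positive points have level at least $j$. Record $j$, and list the at most $6d$ positive points of level greater than $j$. Also record $d$ positive points of level at least $j$ with distinct $x$-values. The list tells us which of these have level exactly $j$, so they give $d$ evaluations of each of $P_0,\ldots,P_j$. They therefore determine all positive points of level at most $j$. It follows that
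\[
2^{|S|}\le(L+1)\binom{|S|}{\le6d}\binom{|S|}{\le d}.
\]
Since $L\le\log_2n\le d$, we conclude that $|S|=O(d)$.
\end{proof}

For the rest of the analysis, draw in advance a sequence of $\lfloor Bd\rfloor$ uniform field elements. Use them as the $x$-values of the examples, ordered by round and then by user. They are distinct with probability at least $0.99$. We fix such a sequence, and we fix the coins of the algorithm.

A \emph{transcript} is the list of answers received in some initial rounds. It determines the requests of those rounds and of the next one. The probability of a given transcript is thus the probability that a \emph{fixed} list of requests receives the given answers. We will repeatedly use the fact that a uniform polynomial of degree less than $a$ takes independent uniform values at any $a$ distinct points.

Let $M_t$ be the number of requests in round $t$. Let $n_t(j)$ be the number of requests to blocks of $V_j$ in rounds $1,\ldots,t$. We measure the progress of the algorithm by
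\[
J_t=\min\{j\le L: n_t(j)\le d\},
\]
with $J_t=L+1$ if there is no such $j$. Then $0=J_0\le J_1\le\cdots$. Let $\Hist_t$ consist of the transcript of the first $t$ rounds, the value $J_t$, and the sets $V_j$ with $j\le\min\{J_t,L\}$. Note that $\Hist_t$ determines $\Hist_{t-1}$ and $M_{t+1}$.

\begin{lemma}\label{lem:hidden}
Let $t\le r-2$. Conditioned on any value of $\Hist_t$ with $J_t=j\le L$, the tuple $(V_{j+1},\ldots,V_L,i^*)$ has its prior distribution given $V_j$.
\end{lemma}

\begin{proof}
The event $J_t=j$ is determined by the transcript and $V_0,\ldots,V_j$. Fix values of these for which it holds. By Bayes' rule, it suffices to show that the probability of this transcript, given the whole chain and $i^*$, depends only on $V_0,\ldots,V_j$.

In these rounds all users follow~\eqref{eq:example}. The labels are independent uniform bits. The depth of each block outside $V_j$ is known, and each block in $V_j$ reports $z_l=P_l(x)$ for $l<j$. So the joint law of the labels and of the coordinates $l<j$ depends only on $V_0,\ldots,V_j$.

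Condition on these, and on all the $g_v$, and consider a coordinate $l\ge j$. For blocks outside $V_j$ it is fresh uniform noise. In each of the at most $d$ examples from blocks in $V_j$, it equals $P_l(x)$ plus a term independent of $P_j,\ldots,P_L$. The $x$-values are distinct, so all these entries are independent and uniform, whatever the rest of the chain and $i^*$ may be.
\end{proof}

\begin{lemma}\label{lem:small}
With probability at least $0.9$, the attack has $|Z|\le D$.
\end{lemma}

\begin{proof}
Let $\beta_t=1+M_t/d$ and $\Pi_t=\prod_{s=1}^{t}(8\beta_s)$. Fix $1\le t\le r-2$ and condition on $\Hist_{t-1}$. Suppose that $J_{t-1}=j\le L$. Then $n_t(j)\le\beta_td$, and Lemma~\ref{lem:hidden} gives $\E[n_t(j+a)\mid\Hist_{t-1}]\le2^{-a}\beta_td$ for $0\le a\le L-j$. By Markov's inequality,
\[
\Pr[J_t-J_{t-1}>a\mid\Hist_{t-1}]\le2^{-a}\beta_t .
\]
This inequality is trivial if $a>L-j$ or $J_{t-1}=L+1$, so it holds for all integers $a\ge0$. Consequently $2^{J_t-J_{t-1}}$ exceeds any real $y>0$ with conditional probability at most $2\beta_t/y$, and
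\[
\E\left[2^{(J_t-J_{t-1})/2}\,\middle|\,\Hist_{t-1}\right]\le\int_0^\infty\min\{1,2\beta_t/y^2\}\,dy=\sqrt{8\beta_t}.
\]
So $\sqrt{2^{J_t}/\Pi_t}$, for $0\le t\le r-2$, is a nonnegative supermartingale that starts at $1$. With probability at least $0.95$, the index $J=J_{r-2}$ therefore satisfies
\begin{equation}\label{eq:progress}
2^J\le400\,\Pi_{r-2}.
\end{equation}

Since $\sum_sM_s\le Bd$ and $B\ge r$, the AM--GM inequality gives $\Pi_t\le(16B/t)^t=\gamma^t(r/t)^t\le e^{r-t}\gamma^t$ for $1\le t\le r$. Also $\Pi_0=1$. Thus~\eqref{eq:progress} implies
\begin{equation}\label{eq:reach}
\frac{w2^J}{N}\left(1+\frac{M_{r-1}}{Kd}\right)\le\frac{400w}{N}\left(\Pi_{r-2}+\frac{\Pi_{r-1}}K\right)\le\Lambda .
\end{equation}
In particular $2^J<N/w$, so $J<L$.

Condition on a value of $\Hist_{r-2}$ that satisfies~\eqref{eq:progress}. By Lemma~\ref{lem:hidden}, $i^*$ is uniform among the users of the $N/2^J$ blocks in $V_J$. These blocks sent at most $d$ examples in the first $r-2$ rounds. Hence
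\[
\E\big[|Z|\;\big|\;\Hist_{r-2}\big]\le\frac{2^J}{N}\left(d+\frac{M_{r-1}}K\right)\le\frac{\Lambda d}{w}\le0.05D,
\]
by~\eqref{eq:reach} and~\eqref{eq:Lambda}. Markov's inequality completes the proof.
\end{proof}

The division of $M_{r-1}$ by $K$ is the gain from the attack. In round $r-1$, only the examples of $i^*$ himself constrain the adversaries.

\begin{lemma}\label{lem:forge}
The probability that $|Z|\le D$ and that at least $d$ examples are requested from $i^*$ in round $r$ is at most $0.05$.
\end{lemma}

\begin{proof}
Consider a second experiment, in which $g_{v^*}$ is uniform of degree less than $D$ and all users answer truthfully. Fix the chain, the user $i^*$, and a transcript of $r-1$ rounds. These determine $Z$. Suppose that $|Z|\le D$.

The values of $g_{v^*}$ on this fixed set are uniform, so the interpolant $\tilde g$ is a uniform polynomial of degree less than $D$. It is independent of the $P_j$ and of the other blocks' polynomials. Moreover, $\tilde g$ agrees with $g_{v^*}$ on $Z$. So all answers of block $v^*$ to the fixed requests, including those of $i^*$, follow~\eqref{eq:example} with $\tilde g$. The transcript therefore has the same probability in both experiments.

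It remains to bound the probability of a large request to $i^*$ in the second experiment. There, given the chain, the transcript is independent of $i^*$, who is uniform among $wK\ge20B$ users. At most $B$ users can be asked for $d$ or more examples, so the probability is at most $1/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:small} and~\ref{lem:forge}, with probability at least $0.85$ we have $|Z|\le D\le d$ and user $i^*$ sends fewer than $d$ examples in round $r$. Condition on the chain, on $i^*$, on $P_0,\ldots,P_L$, and on a complete transcript with these two properties. The output $f_{i^*}$ is now fixed.

The probability of this transcript depends on $g_{v^*}$ only through its values on $Z$ and at the $x$-values sent by $i^*$ in round $r$. These are fewer than $2d$ points. At every other $x$, the value $g_{v^*}(x)$ is still uniform. In a fresh example of $i^*$ with such an $x$, the coordinate $z_L=P_L(x)+g_{v^*}(x)+2y-1$ is independent of $y$, and the other coordinates are determined by $x$. Hence the conditional expectation of $\err_{i^*}(f_{i^*})$ is at least $\frac12(1-2d/|\FF|)\ge0.49$.

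By~\eqref{eq:reverse}, the algorithm fails on the truthful user $i^*$ with probability at least $0.99\cdot0.85\cdot0.43>0.15$. So every $r$-round $(0.1,0.1,k)$-learning algorithm for $\F$ needs more than $Bd/20$ samples in expectation on some instance. Lemma~\ref{lem:vc}, Fact~\ref{fact:qiao} and Section~\ref{sec:simplify} now give the theorem.
\end{proof}

\section{Discussion: Can the Exhaustive Search Be Avoided?}\label{sec:oracle}

Subroutine $\Screen$ calls $\OF$ on every small set of suspects. The algorithm of Proposition~\ref{prop:variants}(b) makes polynomially many calls, but it loses a factor of $k$ in every round before the last. We now show that this loss is necessary up to logarithmic factors.

An \emph{oracle algorithm} knows $\X$, $n$, $d$ and $k$, and accesses $\F$ only through $\OF$. It may query arbitrary labeled sets, and it receives the whole truth table of the answer. It must succeed for every class of VC-dimension at most $d$ and every consistency oracle for that class.

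\begin{theorem}\label{thm:oracle}
Let $1\le k<n\le d$ and $r,Q\ge2$. Every $r$-round oracle algorithm that $(0.1,0.1,k)$-learns with at most $Q$ oracle calls has overhead
\[
\Omega\left(\frac1{r^2}\left(\frac{k}{\ln Q}\right)^{1-1/r}n^{1/r}\right).
\]
This holds even if the adversaries ignore the truthful examples.
\end{theorem}

For $k=\sqrt n$ and $r=3$, reaching the optimal overhead $O(\sqrt n)$ thus takes $2^{\Omega(n^{1/4})}$ calls. Conjecture~5.1 of~\cite{Qiao18} predicts more, namely a nearly linear overhead for polynomially many calls and any number of rounds. Proposition~\ref{prop:variants}(b) shows that this is too strong when $k\le n^{1-\Omega(1)}$. Theorem~\ref{thm:oracle} shows that a polynomial gap between efficient and unrestricted learners does exist for every constant $r\ge3$ and $k=n^a$ with $0<a<1$.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $\lambda=\ln(100Q)$, $\kappa=k/(200r\lambda)$ and $\beta=(n/\kappa)^{1/r}$. It suffices to prove a lower bound of $\Omega(\kappa\beta d/r)$ samples. If $\beta<8\lambda$ or $\kappa\beta<10$, this follows from Fact~\ref{fact:qiao}, so assume otherwise. By Section~\ref{sec:simplify}, we may use classes of VC-dimension $O(d)$. It is then enough to rule out an algorithm that fails with probability at most $0.15$ and never exceeds $Q$ calls or $M=\kappa\beta d/(40r)$ samples.

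\emph{The instance.} Let $D_0=0$ and $D_t=\lfloor d\beta^{t-r}\rfloor$ for $1\le t\le r$. Since $d\beta^{1-r}=\kappa\beta d/n\ge10$, we have $D_t\ge10t$. Give each user $i$ an independent depth $t(i)$, equal to $t$ with probability $p_t=\beta^{-t}$ for $1\le t<r$, and to $0$ with the remaining probability $p_0\ge1/2$. Then choose a uniformly random user $i^*$ and reset his depth to $r$.

The domain is $[n]\times\FF_2^{2d}$, and $\D_i$ is uniform on $\{i\}\times\FF_2^{2d}$. Let $a_i\in\FF_2^{2d}$ be uniform among the vectors supported on the first $2D_{t(i)}$ coordinates. Every user draws from $\D_i$ and reports the label $\langle a_i,x\rangle$ for the point $(i,x)$.

Mark each user $i\ne i^*$ independently with probability $\pi_i=2\lambda D_{t(i)}/d\le2\lambda/\beta\le1/4$. Let $f^*(i,x)=\langle a_i,x\rangle$ for unmarked $i$, and $f^*(i,x)=\langle a_i,x\rangle\oplus1$ for marked $i$. The marked users are the adversaries. Their expected number is at most $\sum_{t=1}^{r-1}2\lambda np_tD_t/d\le2r\lambda\kappa=k/100$. So there are at most $k$ of them with probability at least $0.99$.

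Let $\F_0$ consist of all functions $(i,x)\mapsto\langle a'_i,x\rangle\oplus\sigma_i$, where the bits $\sigma_i$ are arbitrary, $a'_i$ is supported on the first $e_i$ coordinates, and $\sum_ie_i\le3d$. Then $|\F_0|\le2^n\binom{n+3d}{n}2^{3d}\le2^{8d}$, so $\F=\F_0\cup\{f^*\}$ has VC-dimension $O(d)$. The oracle returns the first consistent member of $\F_0$ in a fixed order. If there is none, it returns $f^*$ when $f^*$ is consistent, and $\bot$ otherwise.

\emph{The oracle rarely helps.} Define the \emph{ideal run} by replacing this oracle with the one for $\F_0$ alone. Condition on the depths, the vectors $a_i$, the examples and the coins. The queries of the ideal run are then fixed, while the marks remain independent.

Consider a query, and let $I$ be the set of users whose points occur in it. The two oracles differ on it only if it is consistent with $f^*$ and with no member of $\F_0$. This requires $\sum_{i\in I}2D_{t(i)}>3d$, and hence $\sum_{i\in I\setminus\{i^*\}}\pi_i>\lambda$. Consistency with $f^*$ determines the mark of every user in $I$. For such a query, it therefore has probability at most $\prod_{i\in I\setminus\{i^*\}}(1-\pi_i)\le e^{-\lambda}$. By a union bound, the real and ideal runs differ with probability at most $Qe^{-\lambda}=0.01$. So the ideal run fails on $i^*$ with probability at most $0.15+0.01+0.01=0.17$.

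\emph{The ideal run rarely finds $i^*$.} Let $N_{i,t}$ be the number of requests to user $i$ in rounds $1,\ldots,t$. Let $E_{i,t}$ be the event that $t$ is the first round with $N_{i,t}>D_t$. Write $\Pr_{i,j}$ for the law of the ideal run when user $i$ has depth $j$ and the other depths are independent draws from $(p_t)$. Write $\Pr_\circ$ for its law when all depths are such draws.

The event $E_{i,t}$ depends on the examples of user $i$ only through the first $D_{t-1}$ of them. For $t=1$ there are none. For $t\ge2$, their $x$-values are linearly independent on the first $2D_{t-1}$ coordinates, except with probability $2^{-D_{t-1}}$. When they are independent, the labels are uniform bits both at depth $t-1$ and at depth $r$. Since $\sum_{t\ge1}2^{-10t}<0.01$, we obtain
\[
\Pr\nolimits_{i,r}[N_{i,r}>d]\le\sum_{t=1}^r\Pr\nolimits_{i,r}[E_{i,t}]
\le0.01+\sum_{t=1}^r\Pr\nolimits_{i,t-1}[E_{i,t}]
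\le0.01+\sum_{t=1}^r\frac{\Pr_\circ[N_{i,t}>D_t]}{p_{t-1}} .
\]
In any run, at most $M/(d\beta^{t-r})$ users have $N_{i,t}>D_t$. Also $np_{t-1}\beta^{t-r}\ge\kappa\beta/2$. Averaging over $i$ gives
\[
\Pr[N_{i^*,r}>d]\le0.01+\frac{2rM}{\kappa\beta d}=0.06 .
\]

Finally, condition on $i^*$, on the coins, and on a transcript with $N_{i^*,r}\le d$. The vector $a_{i^*}$ is uniform among the solutions of the observed equations. So its label is a uniform bit at every $x$ outside their span, and the span has measure at most $2^{-d}\le2^{-10}$. The conditional expected error on $i^*$ is thus at least $0.49$. By~\eqref{eq:reverse}, the ideal run fails on $i^*$ with probability at least $0.94\cdot0.43>0.17$, a contradiction.
\end{proof}

Two gaps remain. The bounds for oracle algorithms differ by a factor of $O(r^3\ln n)$ when $Q$ is polynomial in $n$. We also do not know whether the additive term $nk\ln^2n$ in Theorem~\ref{thm:upper} can be reduced, which matters only when $d<n\ln^2n$.

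\begin{thebibliography}{99}

\bibitem{AAAK17}
A.~Agarwal, S.~Agarwal, S.~Assadi and S.~Khanna.
Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons.
In \emph{COLT}, 2017.

\bibitem{BHPQ17}
A.~Blum, N.~Haghtalab, A.~D. Procaccia and M.~Qiao.
Collaborative PAC learning.
In \emph{NIPS}, 2017.

\bibitem{BEHW89}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension.
\emph{Journal of the ACM}, 36(4):929--965, 1989.

\bibitem{CZZ18}
J.~Chen, Q.~Zhang and Y.~Zhou.
Tight bounds for collaborative PAC learning via multiplicative weights.
In \emph{NeurIPS}, 2018. arXiv:1805.09217.

\bibitem{DQ24}
Y.~Deng and M.~Qiao.
Collaborative learning with different labeling functions.
In \emph{ICML}, 2024. arXiv:2402.10445.

\bibitem{DP26}
S.~Dughmi and A.~F. Pour.
Relatively smart II: Tractable or semi-supervised instance-optimal learning.
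arXiv:2609.10886, 2026.

\bibitem{HMQ25}
N.~Haghtalab, O.~Montasser and M.~Qiao.
Sample-adaptivity tradeoff in on-demand sampling.
arXiv:2511.15507, 2025.

\bibitem{KFAL20}
N.~Konstantinov, E.~Frantar, D.~Alistarh and C.~H. Lampert.
On the sample complexity of adversarial multi-source PAC learning.
In \emph{ICML}, 2020. arXiv:2002.10384.

\bibitem{LPS26}
K.~G. Larsen, C.~Pabbaraju and A.~Shetty.
Learning with monotone adversarial corruptions.
arXiv:2601.02193, 2026.

\bibitem{LF21}
A.~Levine and S.~Feizi.
Deep partition aggregation: Provable defenses against general poisoning attacks.
In \emph{ICLR}, 2021.

\bibitem{NZ18}
H.~L. Nguyen and L.~Zakynthinou.
Improved algorithms for collaborative PAC learning.
In \emph{NeurIPS}, 2018. arXiv:1805.08356.

\bibitem{Qiao18}
M.~Qiao.
Do outliers ruin collaboration?
In \emph{ICML}, 2018. arXiv:1805.04720.

\bibitem{Shamir79}
A.~Shamir.
How to share a secret.
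\emph{Communications of the ACM}, 22(11):612--613, 1979.

\end{thebibliography}

\end{document}
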